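# Non-Convergence of Noised SGD for Piecewise Smooth Networks with Sliced Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanguy (2023) proved that noised and projected Stochastic Gradient Descent (SGD) on a Sliced Wasserstein (SW) loss concentrates near critical points, provided that the network is piecewise smooth and path differentiable. The noise keeps the iterates off the singular set, so the second hypothesis may look like an artefact of the proof. We show that it cannot be removed. For any dataset and any level of Gaussian noise, we construct a network with three parameters which satisfies all the other assumptions, and whose loss has the origin as its only critical point. As the step decreases, the long-run law of SGD concentrates on the boundary of the projection ball, as far from that point as possible. The gradients can be arbitrarily small compared with the noise. The failure persists with decreasing steps, and without the projection the iterates escape to infinity for every fixed step.

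## 1 Introduction

### 1.1 Sliced Wasserstein Losses in Generative Modelling

A generative network $T(u,\cdot)$ maps an input law $\mathbf x$ to a law meant to resemble a data law $\mathbf y$. The SW distance (Rabin et al., 2012) compares two laws by averaging the Wasserstein costs between their one-dimensional projections. The resulting loss $F(u)$ is in general neither smooth nor convex.

Building on Bianchi et al. (2022), Tanguy (2023) obtained two guarantees for fixed-step SGD on $F$. For piecewise smooth networks, the trajectories approach Clarke sub-gradient flows on bounded time intervals. With additive noise and projection on a ball, they also concentrate near critical points in the long run. The second guarantee has two further hypotheses. The measures must be discrete, and the network must be *path differentiable*, meaning that its Clarke differential obeys the chain rule along absolutely continuous curves.

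### 1.2 Additive Noise as an Alternative to the Chain Rule

Discreteness only serves to carry path differentiability through an expectation, which Bolte et al. (2023) do for general laws. There are two reasons to suspect that path differentiability is also superfluous. First, the noised iterates almost surely fall where the network is smooth. Second, with step $\alpha$ and a dominant Gaussian noise of level $a$, the scheme resembles a Langevin diffusion. That diffusion has invariant density proportional to $\exp(-2F/(\alpha a^2))$, which concentrates at the minimisers of any Lipschitz $F$ on the ball. We show that both arguments are misleading.

### 1.3 Related Works

Majewski et al. (2018), Davis et al. (2020) and Bolte and Pauwels (2021) prove that SGD approaches critical points under hypotheses that yield a chain rule. Davis et al. ask what can be guaranteed for general locally Lipschitz functions. Traoré (2026) studies conservative fields for piecewise smooth functions. Randomised smoothing needs no chain rule (Lin et al., 2022), but it uses perturbations much larger than the step.

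The closest earlier result is due to Daniilidis and Drusvyatskiy (2020), who construct Lipschitz functions with bounded sub-gradient sequences that detect no critical point. Ríos-Zertuche (2022) gives further pathologies for path differentiable functions. These constructions concern specially chosen deterministic trajectories. The recent stochastic counter-examples of Li (2026) and Li and Hu (2026) use bounded noise and concern attraction to non-minimising points. We know of no earlier example in which SGD with Gaussian noise avoids all Clarke critical points.

Our mechanism is borrowed from the physics of ratchets, where an asymmetric periodic force of mean zero produces a net current (Reimann, 2002). Mixing a frequency with its double is a standard source of asymmetry there. Our analysis uses perturbed test functions (Kushner, 1984).

### 1.4 Contributions

**Failure of Long-Run Convergence Without Path Differentiability.** Theorem 1 provides a network meeting every other assumption of Tanguy (2023), whose only generalised critical point is $0$. For every radius $r$, step $\alpha$ and initialisation, the long-run probability that $\|u^{(t)}\|\le r-\eta$ is at most $C\alpha/\eta$. The Lipschitz constant of the loss and the noise level can be prescribed independently.

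**Failure for Other SGD Schemes.** Theorem 2 uses the same network. Without projection, fixed-step SGD escapes to infinity at linear speed, although the loss is coercive and Lipschitz. With projection and steps $t^{-\beta}$, $1/2<\beta<1$, the iterates almost surely converge to a circle containing no critical point.

## 2 A Piecewise Smooth SW Loss with a Single Critical Point

Let $T:\mathbb R^{d_u}\times\mathbb R^{d_x}\to\mathbb R^{d_y}$. Draw independently $X\sim\mathbf x^{\otimes n}$, $Y\sim\mathbf y^{\otimes n}$ and $\theta$ uniform on $\mathbb S^{d_y-1}$. The sample loss $f(u,X,Y,\theta)$ is the squared 2-Wasserstein distance between the empirical measures of $(\theta^\top T(u,x_i))_i$ and $(\theta^\top y_i)_i$. Let $F(u):=\mathbb E f(u,X,Y,\theta)$, and let $\varphi:=\nabla_uf$ where this exists and $\varphi:=0$ elsewhere. We study the scheme

$$u^{(t+1)}=\pi_r\Big(u^{(t)}-\alpha\,\varphi(u^{(t)},X^{(t+1)},Y^{(t+1)},\theta^{(t+1)})+\alpha aZ^{(t+1)}\Big).\tag{1}$$

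Here $\pi_r$ is the projection on $B_r:=\overline B(0,r)$, the $Z^{(t)}$ are standard Gaussian, and all draws are independent. The set $\mathcal C_r$ of generalised critical points consists of the $u\in B_r$ at which $-\partial_CF(u)$ meets the normal cone of $B_r$, where $\partial_C$ is the Clarke differential.

We keep the numbering of Tanguy (2023) for the assumptions.

- **Assumption 1.** Each $T(\cdot,x)$ is $\mathcal C^2$ on countably many disjoint connected open pieces, whose closures cover $\mathbb R^{d_u}$ and whose boundaries are Lebesgue-null.
- **Assumption 2.** $T$ is globally Lipschitz.
- **Assumption 3.** $\mathbf x$ and $\mathbf y$ have compact supports.
- **Assumption 4.** $\|T(u,x)\|/(1+\|u\|)$ is bounded by an $\mathbf x$-integrable function of $x$.
- **Assumption 5.** The second derivatives in $u$ of the coordinates of $T$, and of their pairwise products, are bounded uniformly over the pieces and over $x\in\operatorname{supp}\mathbf x$.
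- **Assumption 6.** $\mathbf x$ and $\mathbf y$ have finite supports.
- **Assumption 7.** Each $T(\cdot,x)$ is path differentiable.

Under these assumptions, Theorem 2 of Tanguy (2023) states that

$$\forall\eta>0,\qquad\lim_{\alpha\to0}\ \limsup_{t\to\infty}\ \mathbb P\big(d(u^{(t)},\mathcal C_r)>\eta\big)=0.\tag{2}$$

From now on, fix $a>0$, $n$, $d_y$ and any compactly supported $\mathbf x,\mathbf y$, for instance finitely supported ones. Take $d_u=3$ and write $u=(\rho\cos\omega,\rho\sin\omega,z)$, with radial and angular unit vectors $e_\rho,e_\omega$. For a small $\varepsilon>0$ and integers $j\ge0$, set

$$\mu:=\varepsilon^4,\qquad s:=\mu z,\qquad w:=1+|s|,\qquad\delta:=\mu+\frac1{1+\rho},$$

$$\psi:=\omega+\log\rho,\qquad e:=\frac{e_\rho+e_\omega}{\sqrt2},\qquad\tau_j:=\frac{2^js}\rho,\qquad k_j:=\frac{2^j\sqrt2}\rho.$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1,16]$ and equal to $1$ on $[2,8]$. With $\chi_j:=\chi(\tau_j)$, define

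$$H:=\sum_{j\ge0}\frac{\chi_j}{k_j}\sin(2^j\psi),\qquad g:=\sum_{j\ge0}\chi_j\cos(2^j\psi),\qquad\Phi_0:=\mu|z|+\varepsilon H,\tag{3}$$

the sums being $0$ on the axis $\rho=0$. Thus $\Phi_0$ is a V-shaped valley with spiral ripples on one side, whose wavelength is proportional to the height $z$. SGD hovers at heights proportional to its step, so it always meets ripples of a comparable wavelength.

For $\lambda>0$, let $S_\lambda:=\lambda O_\lambda$, where $O_\lambda$ is the rotation of angle $-\log\lambda$ about the vertical axis. The generator $K:=\frac{d}{d\lambda}S_\lambda|_{\lambda=1}$ satisfies $u^\top Ku=\|u\|^2$ and $\|Ku\|\le\sqrt2\|u\|$.

**Proposition 1.** *The function $H$ is Lipschitz, zero for $z\le0$ and $\mathcal C^\infty$ for $z>0$. With $C$ independent of $\varepsilon$, one has for $z\ne0$*

$$|H|\le C\mu|z|,\qquad\|\nabla H\|\le C,\qquad|\partial_zH|\le C\mu,\qquad\|\nabla H-ge\|\le Cw\delta.$$

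*Moreover, $\nabla\Phi_0(S_\lambda u)=O_\lambda\nabla\Phi_0(u)$ and $\nabla\Phi_0(u)^\top Ku=\Phi_0(u)$.*

*Proof.* The sums are locally finite on $\{z>0\}$. At any point, at most five indices have $\tau_j\in[1,16]$, and these satisfy $1/k_j\le s$. Direct computation and $\rho k_j\ge1$ give

$$\nabla(2^j\psi)=k_je,\quad\partial_z\tau_j=\frac{\mu k_j}{\sqrt2},\quad\partial_\rho\tau_j=-\frac{\tau_j}\rho,\quad\partial_\rho k_j=-\frac{k_j}\rho,\quad\frac1\rho\le\frac{1+k_j}{1+\rho}.\tag{4}$$

Differentiating the sines gives $ge$. Differentiating $\chi_j/k_j$ gives a vertical term $O(\mu)$ and a radial term $O(1/(\rho k_j))$. The latter is both $O(1)$ and $O(w/(1+\rho))$, and the bounds follow. Finally, $S_\lambda$ preserves $\psi$ and $\tau_j$ and divides $k_j$ by $\lambda$. Hence $\Phi_0\circ S_\lambda=\lambda\Phi_0$, which we differentiate in $u$ and in $\lambda$. ∎

The Hessian of $H$ is unbounded, so we modify $H$ to meet Assumption 5. Let $\gamma:=\varepsilon^5/(4d_y)$ and $\langle u\rangle:=\sqrt{1+\|u\|^2}$. By linear interpolation (see Appendix B), there is a continuous $\widehat H$, affine on each tetrahedron of a locally finite triangulation of $\{z>0\}$, such that

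$$|\widehat H-H|+\|\nabla\widehat H-\nabla H\|\le\tfrac\gamma4\min\big(z,\|u\|/\langle u\rangle\big)\tag{5}$$

inside each tetrahedron. Extend $\widehat H$ by $0$ to $\{z\le0\}$. Let $\bar y$ be the mean of $\mathbf y$, $e_1$ the first basis vector of $\mathbb R^{d_y}$, and $M\ge1$. Our network is

$$T(u,x):=\bar y+\sqrt{M+d_ya\,\Phi(u)}\;e_1,\qquad\Phi:=\mu|z|+\varepsilon\widehat H+\gamma(\langle u\rangle-1).\tag{6}$$

Its *pieces* are the half-space $\{z<0\}$ and the open tetrahedra. We write $\xi:=d_y\theta_1^2$, so that $0\le\xi\le d_y$ and $\mathbb E\xi=1$.

**Proposition 2.** *For $\varepsilon$ small enough, then $M$ large enough:*

1. *$T$ satisfies Assumptions 1, 2, 4 and 5.*
2. *$F-a\Phi$ is constant, and $F$ is coercive and $Ca\varepsilon$-Lipschitz, with $C$ independent of $\varepsilon$.*
3. *$\mathcal C_r=\{0\}$ for every $r>0$.*
4. *On the pieces, $\|\varphi/a-\xi\nabla\Phi_0\|\le\varepsilon^5$.*

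*Proof.* By Proposition 1 and (5), we have $\Phi_0\ge\mu|z|/2$ and $\Phi\ge\gamma(\langle u\rangle-1)$, and $\Phi$ is $C\varepsilon$-Lipschitz. On each piece, $\Phi-\gamma\langle u\rangle$ is affine, so $\|\nabla^2\Phi\|\le\gamma$. The square root has bounded first and second derivatives on $[1,\infty)$, and item 1 follows. Note that the plane $z=0$ lies in the closure of the piece $\{z<0\}$.

We have $f=\frac1n\sum_i(\theta^\top(T-y_i))^2$, whose expectation is $a\Phi$ plus a constant. This gives item 2. With $\bar Y$ the batch mean,

$$\frac\varphi a=\Big(\xi+\frac{d_y\,\theta_1\,\theta^\top(\bar y-\bar Y)}{\sqrt{M+d_ya\Phi}}\Big)\nabla\Phi.$$

Since $\xi\|\nabla\Phi-\nabla\Phi_0\|\le2\gamma d_y=\varepsilon^5/2$, item 4 holds for large $M$.

On the pieces, Proposition 1 and (5) give

$$\nabla\Phi(u)^\top Ku\ \ge\ \Phi_0(u)+\Big(1-\frac{\sqrt2}4\Big)\frac{\gamma\|u\|^2}{\langle u\rangle}\ \ge\ \frac{\gamma\|u\|^2}{2\langle u\rangle}.$$

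The Clarke differential is the convex hull of the limits of gradients taken outside any given null set (Clarke, 1990, Theorem 2.5.1). Therefore $(\zeta+cu)^\top Ku>0$ whenever $u\ne0$, $\zeta\in\partial_CF(u)$ and $c\ge0$. No such $u$ belongs to $\mathcal C_r$, while the minimiser $0$ does. ∎

## 3 Outward Drift of a Noised Gradient Step

The origin is the only critical point, but we now show that the ripples push SGD away from it. In this section the noise has unit variance. Let $Nh(u):=\mathbb Eh(u+Z)$ with $Z$ standard Gaussian.

We write $O_*(b)$ for a function bounded by $Cw^lb$, where $C$ and $l$ depend on neither $\varepsilon$ nor $u$. Translating $u$ by $v$ multiplies $w$ and $\delta$ by at most $1+\|v\|$. Hence $N$ preserves the classes $O_*(1)$ and $O_*(\delta)$.

A *wave train* is a finite sum of functions of the form

$$\sum_{j\ge0}A(\tau_j,k_j)\exp(iq2^j\psi),\qquad q\in\mathbb Z.\tag{7}$$

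The amplitude $A(\tau,k)$ is smooth on $\mathbb R\times(0,\infty)$, independent of $\varepsilon$, and zero unless $\tau\in[1,16]$. We require that, for some $l$, the function $A$ and each of its iterated derivatives by $\partial_\tau$ and $k\partial_k$ be $O((1+1/k)^l)$. A wave train is *regular* if these functions also decay faster than any power as $k\to\infty$. It is *oscillating* if its average in $\psi$ at fixed $(\rho,z)$ vanishes. In that case the terms with $q=0$ can be dropped.

Let $\mathcal D$, $\mathcal N$ and $\mathcal R$ be the Fourier multipliers in $\psi$ which multiply the amplitude by

$$iqk,\qquad\exp(-q^2k^2/2),\qquad R(qk):=\frac1{\exp(q^2k^2/2)-1},$$

respectively. The operator $\mathcal D$ preserves regular wave trains. The operator $\mathcal R$ maps oscillating wave trains to regular oscillating ones, and $(\mathcal N-1)\mathcal R+\mathcal N=0$.

**Proposition 3.**

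1. *Wave trains are $O_*(1)$, and their products are wave trains.*
2. *A regular wave train $p$ is smooth on $\mathbb R^3$, and its derivatives of order at most three are $O_*(1)$. Moreover,*
$$\nabla p=(\mathcal Dp)e+O_*(\delta),\qquad\nabla^2p=(\mathcal D^2p)ee^\top+O_*(\delta),\qquad\nabla p^\top Ku=O_*(1).$$
3. *An oscillating wave train $h$ satisfies $Nh=\mathcal Nh+O_*(\delta^{4/5})$.*

The proof is in Appendix B. We can now compute the current created by the ripples. Let $Qh(u):=\mathbb Eh(u-\xi\nabla\Phi_0(u))$ for $z\ne0$.

**Proposition 4.** *There are real regular wave trains $p_1,p_2,p_3$ and a constant $c_0>0$ independent of $\varepsilon$ such that $J_0:=\sqrt2\rho+\varepsilon p_1+\varepsilon^2p_2+\varepsilon^3p_3$ satisfies*

$$NQJ_0-J_0\ \ge\ c_0\varepsilon^3\,\mathbf 1_{[1,2]}(s)+O_*(\varepsilon^4).$$

*Proof.* By convexity of $\rho$ and Proposition 1,

$$Q(\sqrt2\rho)\ge\sqrt2\rho-\sqrt2\,e_\rho^\top\nabla\Phi_0=\sqrt2\rho-\varepsilon g+O_*(\varepsilon\delta)$$

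almost everywhere. Expand each $Qp_i$ to second order, using Proposition 3, $\|\nabla\Phi_0\|\le C\varepsilon$ and $\nabla\Phi_0=\varepsilon ge+O_*(\delta)$. With $\nu:=\mathbb E\xi^2\ge1$, we obtain

$$QJ_0\ge J_0+\varepsilon h_1+\varepsilon^2h_2+\varepsilon^3h_3+O_*(\varepsilon^4+\varepsilon\delta),\tag{8}$$

$$h_1:=-g,\qquad h_2:=-g\,\mathcal Dp_1,\qquad h_3:=-g\,\mathcal Dp_2+\tfrac\nu2g^2\,\mathcal D^2p_1.$$

Take $p_1:=\mathcal Rh_1$. Then $h_2=g\,\mathcal D\mathcal Rg$ is odd in $\psi$, hence oscillating, and we take $p_2:=\mathcal Rh_2$. Let $V$ be the average of $h_3$ in $\psi$, and take $p_3:=\mathcal R(h_3-V)$.

By Proposition 3, $(N-1)\mathcal Rh+Nh=O_*(\delta^{4/5})$ for any oscillating $h$. Applying $N$ to (8) thus gives

$$NQJ_0-J_0\ge\sqrt2(N\rho-\rho)+\varepsilon^3NV+O_*(\varepsilon^4+\varepsilon\delta^{4/5}).\tag{9}$$

*The error term.* Jensen's inequality in the radial component of $Z$ gives

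$$N\rho-\rho\ge\mathbb E\sqrt{\rho^2+Z_1^2}-\rho\ge\frac c{1+\rho}.$$

We have $\varepsilon\mu^{4/5}\le\varepsilon^4$, and by Young's inequality

$$C\varepsilon w^l(1+\rho)^{-4/5}\le\frac c{1+\rho}+C'\varepsilon^5w^{5l}.$$

The right-hand side of (9) is therefore at least $\varepsilon^3NV+O_*(\varepsilon^4)$.

*The sign of $V$.* Write $[\cdot]$ for the average in $\psi$. Since $\mathcal D\mathcal R$ is skew-adjoint,

$$V=\big[g\,(\mathcal D\mathcal Rg)^2\big]-\tfrac\nu2\big[g^2\,\mathcal D^2\mathcal Rg\big].$$

With $R_j:=R(k_j)$,

$$\mathcal D\mathcal Rg=-\sum_j\chi_jk_jR_j\sin(2^j\psi),\qquad\mathcal D^2\mathcal Rg=-\sum_j\chi_jk_j^2R_j\cos(2^j\psi).$$

Three powers of two can cancel only through $2^j+2^j=2^{j+1}$. We also have $k_{j+1}=2k_j$ and

$$[\cos^2\psi\cos2\psi]=[\cos\psi\sin\psi\sin2\psi]=-[\sin^2\psi\cos2\psi]=\tfrac14.$$

Consequently,

$$V=\sum_j\chi_j^2\chi_{j+1}\frac{k_j^2}4\Big(-R_j^2+4R_jR_{j+1}+\nu(R_j+2R_{j+1})\Big).$$

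With $b:=\exp(k_j^2/2)$, we have $R_j=1/(b-1)$ and $R_{j+1}=1/(b^4-1)$. For $\nu=1$, the large parenthesis simplifies to $b/(1+b^2)$. It increases with $\nu$, so

$$V\ \ge\ \sum_j\chi_j^2\chi_{j+1}\,\frac{k_j^2}{8\cosh(k_j^2/2)}\ \ge\ 0.\tag{10}$$

If $s\in[1,2]$ and $\rho\ge1$, some $j\ge0$ has $\tau_j\in[2,4]$. Then $\chi_j=\chi_{j+1}=1$ and $k_j\in[\sqrt2,4\sqrt2]$, so $V$ exceeds a positive absolute constant. From any $u$ with $s\in[1,2]$, the point $u+Z$ lies in this region with probability bounded below. Hence $NV\ge c_0\mathbf 1_{[1,2]}(s)$. ∎

Inequality (10) is the reason the construction works. The current has the same sign at every wavelength, so the contributions of different heights cannot cancel. We next account for the time spent at heights where it is weak.

Call a random vector $\phi$ *admissible at $u$* if $z\ne0$, $\|\phi-\xi\nabla\Phi_0(u)\|\le\varepsilon^5$, and $(\phi,\xi)$ is independent of $Z$. For small $\varepsilon$, this implies $\|\phi\|\le1$.

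**Proposition 5.** *For every small enough $\varepsilon$, there are constants $\kappa,C>0$, $m\ge1$ and a measurable function $U$ on $\{z\ne0\}$ such that*

$$\mathbb E\,U(u-\phi+Z)\ge U(u)+\kappa\quad\text{for every }\phi\text{ admissible at }u.\tag{11}$$

*Moreover, for $\lambda\in[1,2]$,*

$$|U(u)-\rho|\le C(1+|z|)^{m+1},\qquad|U(S_\lambda u)-\lambda U(u)|\le C(\lambda-1)(1+|z|)^{m+1}.\tag{12}$$

*Proof.* Until (11) is proved, constants are independent of $\varepsilon$. Choose an integer $m\ge1$ such that the error in Proposition 4 is at most $C\varepsilon^4w^m$. Fix a smooth $W:\mathbb R\to\mathbb R$ with

$$W'(s)=\Lambda\exp(4s)+(m+1-s)^m\quad(s\le1),\qquad W'(s)=-(m+s)^m\quad(s\ge2).$$

For $s\le-1$ and for $s\ge2$, one has $\frac12W''-\operatorname{sign}(s)W'\ge\frac12w^m$. Take $\Lambda$ large enough that $\frac12W''-|W'|\ge\frac12w^m$ on $[-1,1]$. The first three derivatives of $W$ are $O(w^m)$.

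Under $NQ$, the increment of $z$ is $Z_3-\xi\,\partial_z\Phi_0(u+Z)=Z_3+O(\mu)$. Its mean is $-\mu\vartheta+O(\varepsilon\mu)$, where $\vartheta:=\mathbb E\operatorname{sign}(z+Z_3)$. We have $|\vartheta|\le1$, and $\vartheta=\operatorname{sign}(s)+O(\mu)$ when $|s|\ge1$. Taylor's formula yields, for small $\varepsilon$ and some $C_1>0$,

$$\mu^{-2}(NQ-1)W(s)=\tfrac12W''(s)-\vartheta W'(s)+O(\varepsilon w^m)\ \ge\ \tfrac14w^m-C_1\mathbf 1_{[1,2]}(s).$$

Set $J:=J_0+(c_0/C_1)\,\varepsilon^3\mu^{-2}W(s)$. By Proposition 4, $NQJ\ge J+c\varepsilon^3w^m$ for small $\varepsilon$.

We take $U:=QJ/\sqrt2$. On the unit ball around $u$, the function $J$ is $C\varepsilon^{-1}w(u)^m$-Lipschitz and $w\ge w(u)/2$. For admissible $\phi$, it follows that

$$\sqrt2\,\mathbb EU(u-\phi+Z)=\mathbb E\,NQJ(u-\phi)\ \ge\ QJ(u)+\big(2^{-m}c\varepsilon^3-C\varepsilon^4\big)w(u)^m.$$

This proves (11) once $\varepsilon$ is small.

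The first bound in (12) follows from $|J-\sqrt2\rho|\le Cw^{m+1}$. For the second, $\rho\circ S_\lambda=\lambda\rho$, while $\nabla p_i^\top Ku$ and $sW'(s)$ are $O_*(1)$. Hence $|J\circ S_\lambda-\lambda J|\le C(\lambda-1)w^{m+1}$. In both estimates we enlarge $m$ if necessary. By Proposition 1,

$$S_\lambda u-\xi\nabla\Phi_0(S_\lambda u)=S_\lambda\big(u-\lambda^{-1}\xi\nabla\Phi_0(u)\big),$$

and the local Lipschitz bound on $J$ concludes. ∎

## 4 Non-Convergence of Noised SGD Schemes on $F$

We now fix $\varepsilon$ small enough, and allow constants to depend on it. For $t\ge1$, the law of $u^{(t)}$ is absolutely continuous with respect to the sum of the Lebesgue measure and the surface measure of $\partial B_r$. Thus $u^{(t)}$ almost surely lies in a piece.

Let $\hat u:=S_{1/(a\alpha)}u$, with coordinates $\hat\rho,\hat z$. By Propositions 1 and 2 and the rotation invariance of $Z$, a step of (1) becomes

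$$\hat u':=\hat u-\phi+Z,\qquad\hat u^+:=\pi_{\hat r}(\hat u'),\qquad\hat r:=r/(a\alpha),\tag{13}$$

where $\phi$ is admissible at $\hat u$ conditionally on the past. Proposition 5 therefore applies to every step size, with the same constants. It remains to control the height.

**Proposition 6.** *In (13), $|\hat z^+|\le|\hat z'|$ and*

$$\mathbb E\big[\exp(\mu|\hat z'|/6)\,\big|\,\hat u\big]\le\exp(-\mu^2/24)\exp(\mu|\hat z|/6)+C.$$

*Proof.* The first claim holds because the projection is radial. Let $b:=\mu/6$ and $\sigma:=\operatorname{sign}\hat z$. Admissibility and Proposition 1 give $\sigma\,\mathbb E\phi_3\ge\mu/2$ and $|\phi_3|\le1$. Hence

$$\mathbb E\exp(b\sigma\hat z')\le\exp(b|\hat z|)\,(1-b\mu/2+b^2)\exp(b^2/2)\le\exp(b|\hat z|-\mu^2/24).$$

We conclude by adding $\mathbb E\exp(-b\sigma\hat z')\le C$. ∎

**Theorem 1.** *Let $a,L>0$, let $n,d_y\ge1$, and let $\mathbf x,\mathbf y$ be compactly supported. There are a network $T$ with three parameters and a constant $C$ with the following properties. The network satisfies Assumptions 1, 2, 4 and 5, its loss $F$ is $L$-Lipschitz, and $\mathcal C_r=\{0\}$ for all $r>0$. For all $r,\alpha,\eta>0$ and every initial law, the scheme (1) satisfies*

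$$\lim_{t\to\infty}\mathbb P\big(d(u^{(t)},\mathcal C_r)\le r-\eta\big)\le\frac{C\alpha}\eta.$$

*In particular, (2) is false under Assumptions 1 to 6 alone.*

*Proof.* Take the network (6), with $\varepsilon$ small enough that $F$ is $L$-Lipschitz. On $B_r$, the transition kernel dominates a positive multiple of the Lebesgue measure. By Doeblin's theorem, the law of $u^{(t)}$ converges in total variation to a unique invariant law.

Consider a step (13) started from this law, and let $\Delta:=U(\hat u')-U(\hat u)$. By Proposition 6 and invariance, each moment of $\hat z$ and $\hat z'$ is bounded independently of $r$ and $\alpha$. By (12), so are the second moments of $\Delta$ and of $U(\hat u)-\hat\rho$. Now

$$(\hat r-U(\hat u'))^2-(\hat r-U(\hat u))^2=-2(\hat r-\hat\rho)\Delta+2(U(\hat u)-\hat\rho)\Delta+\Delta^2.$$

Since $\hat r-\hat\rho\ge0$, inequality (11) bounds the expectation of this expression by $-2\kappa\,\mathbb E(\hat r-\hat\rho)+C$.

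If the projection is active, then $0\le\hat r-\hat\rho^+\le|\hat z^+|$. In all cases, (12) therefore gives

$$(\hat r-U(\hat u^+))^2\le(\hat r-U(\hat u'))^2+C(1+|\hat z^+|)^{2m+2}.$$

As $\hat u^+$ and $\hat u$ have the same law, $\mathbb E(\hat r-\hat\rho)\le C$. In the original variables, $\mathbb E(r-\rho)\le Ca\alpha$. Markov's inequality and $d(u,\mathcal C_r)=\|u\|\ge\rho$ conclude. ∎

No point of $B_r$ is farther than $r$ from $\mathcal C_r$, so the failure is as large as the geometry allows. For every $\eta<r$, the probability in (2) tends to $1$ instead of $0$. Removing the projection or decreasing the step does not help.

**Theorem 2.** *Consider the network of Theorem 1 and any initial law.*

1. *Run (1) without projection, with any fixed $\alpha>0$. Almost surely, $\liminf_t\|u^{(t)}\|/t\ge\kappa a\alpha$, and hence $F(u^{(t)})\to\infty$.*
2. *Run (1) with any $r>0$ and non-increasing steps $\alpha_t>0$ such that $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $1/\alpha_{t+1}-1/\alpha_t\to0$. Almost surely, the distance from $u^{(t)}$ to the circle $\{\rho=r,\ z=0\}$ tends to $0$. In particular, no cluster point is critical.*

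*Proof.* We condition on $u^{(1)}$ and write $\rho_t,z_t$ for the coordinates of $u^{(t)}$.

*Item 1.* Proposition 6 bounds each moment of $\hat z_t$ uniformly in $t$. By (11) and (12), the increments of $U(\hat u^{(t)})$ have conditional means at least $\kappa$ and bounded second moments. The martingale strong law gives $\liminf U(\hat u^{(t)})/t\ge\kappa$. The second moments of $(U(\hat u^{(t)})-\hat\rho_t)/t$ are summable, so this quantity tends to $0$ almost surely. The claim follows.

*Item 2.* Let $b_t:=a\alpha_t$, $\hat u^{(t)}:=S_{1/b_t}u^{(t)}$ and $U_t:=b_tU(\hat u^{(t)})$. Changing the scale from $b_t$ to $b_{t+1}$ increases $|\hat z|$ by at most $r(1/b_{t+1}-1/b_t)$, which tends to $0$. Proposition 6 thus again bounds each moment of $\hat z_t$ uniformly in $t$. Since $\sum b_t^2<\infty$, we get $z_t\to0$ and $U_t-\rho_t\to0$ almost surely.

Let $\Delta_t:=b_t\big(U(\hat u')-U(\hat u^{(t)})\big)$, where $\hat u'$ is the unprojected step from $\hat u^{(t)}$. Its conditional mean is at least $\kappa b_t$, and $\mathbb E\Delta_t^2\le Cb_t^2$. The martingale part of $\sum\Delta_t$ therefore converges almost surely.

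For large $t$, we have $b_t/b_{t+1}\le2$. If the projection is inactive at such a step, (12) gives

$$|U_{t+1}-U_t-\Delta_t|\le C(b_t-b_{t+1})(1+|\hat z_{t+1}|)^{m+1}.$$

The right-hand side is summable in expectation, hence almost surely. Thus, almost surely, there is a sequence $\eta_t\to0$ such that

$$\rho_{t'}\ge\rho_t+\kappa\sum_{t\le i<t'}b_i-\eta_t\tag{14}$$

whenever no projection occurs between $t$ and $t'$. Since $\rho_{t'}\le r$ and $\sum b_t=\infty$, projections occur infinitely often. Just after a projection, $\rho_t\ge r-|z_t|$. Applying (14) from the latest projection shows that $\rho_{t'}\to r$. ∎

**Remark 1.** The estimates use the sample gradient only through its admissibility. Taking $d_y=1$, so that $\xi=1$, both theorems also hold for noised descent with *exact* gradients on $a(\Phi_0+\gamma\langle u\rangle)$. This function is Lipschitz, $\mathcal C^\infty$ outside a single plane, and smooth and strictly convex on that plane. Sampling noise is therefore not the cause of the failure.

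## 5 Conclusion and Outlook

Path differentiability cannot be dropped from the long-run theorem of Tanguy (2023), even for piecewise smooth networks with bounded second derivatives and a dominant Gaussian noise. The finite-time theorem of that paper does not assume it, so the difference between the hypotheses of the two theorems is real. More generally, Gaussian noise proportional to the step does not make SGD find Clarke critical points of Lipschitz functions.

The network (6) is not a standard architecture, and no counter-example can be, since the usual architectures are path differentiable. It also depends on the noise level, though not on the step, the radius or the initialisation. We do not know whether one loss can defeat all noise levels, whether two parameters suffice, or whether every absolutely continuous centred noise admits such an example.

Another question is quantitative. Since $\varepsilon$ is of order $L/a$, Proposition 4 corresponds to a current of order $L^3/a^2$. It would be interesting to know whether this is the worst long-run stationarity error over $L$-Lipschitz losses as $a\to\infty$.

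## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\alpha,\ a,\ r$ | step, noise level, projection radius |
| $\varepsilon,\ \mu=\varepsilon^4$ | slopes of the ripples and of the valley |
| $\rho,\ z,\ \psi$ | radius, height, spiral phase |
| $s,\ w,\ \delta$ | $\mu z$, $\ 1+\lvert s\rvert$, $\ \mu+1/(1+\rho)$ |
| $\chi_j,\ k_j$ | amplitude and wave number of ripple $j$ |
| $S_\lambda,\ K$ | spiral dilation and its generator |
| $N,\ Q$ | Markov operators of the noise step and of the gradient step |
| $\mathcal D,\ \mathcal N,\ \mathcal R$ | Fourier multipliers in $\psi$ |

## B Postponed Proofs

**Proof of Proposition 3.** It suffices to treat a single sum (7). Call its terms $h_j$.

*Item 1.* At most five terms are non-zero at any point, and they satisfy $1/k_j\le s$. This gives the bound $O_*(1)$. In a product, only indices $j$ and $j+l$ with $0\le l\le4$ interact. Indexing by the smaller one gives sums (7) with amplitudes $A(\tau,k)A'(2^l\tau,2^lk)$ and frequencies $q+2^lq'$.

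*Item 2.* By (4), a spatial derivative of order $l\ge1$ of $A(\tau_j,k_j)$ is bounded by $C\delta(1+k_j)^l$ times a finite sum of moduli of $(\partial_\tau,k\partial_k)$-derivatives of $A$. The phase $q2^j\psi$ has gradient $qk_je$. Its derivatives of order $l\ge2$ are $O(k_j\rho^{1-l})=O(\delta(1+k_j)^l)$.

Regularity absorbs every power of $1+k_j$. The differentiated series thus converge locally uniformly. They extend by zero to the axis, near which $k_j\ge1/\rho\to\infty$. This proves smoothness and the $O_*(1)$ bounds.

In Leibniz's formula, the terms involving only the gradient of the phase are $(\mathcal Dp)e$ and $(\mathcal D^2p)ee^\top$. All the others carry a factor $\delta$. Finally, differentiation along $Ku$ replaces $A$ by $-k\partial_kA$, since $S_\lambda$ preserves $\psi$ and $\tau_j$.

*Item 3.* Here $q\ne0$. If $\rho\le1$, then $\delta\ge1/2$ and item 1 suffices. Fix $u$ with $\rho\ge1$. Call an index $j$ *high* if $k_j(u)>\delta(u)^{-1/5}$, and *low* otherwise.

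For a high index, use $\partial_\omega h_j=iq2^jh_j$ and integrate by parts four times in the angle. With $\mathcal G$ the standard Gaussian density,

$$Nh_j(u)=(q2^j)^{-4}\int h_j(u')\,\partial_{\omega'}^4\mathcal G(u'-u)\,du'.$$

With $v:=u'-u$, the derivative is at most $C\rho^4(1+\|v\|)^8\mathcal G(v)$ in modulus. Hence $Nh_j(u)=O_*(k_j^{-4})$, and the same bound holds for $\mathcal Nh_j(u)$. The $k_j$ are geometric, so the high indices contribute $O_*(\delta^{4/5})$ in total.

For the low indices, freeze $k_j$, $e$ and $\delta$ at $u$. For $v\in\mathbb R^3$ and $t\in[0,1]$, set

$$I(t):=\sum_{j\text{ low}}h_j(u+tv)\exp\big(i(1-t)qk_j\,e^\top v\big).$$

Suppose that $\|v\|\le\rho/2$. At each $t$, at most five terms contribute to $I'(t)$. By (4), the gradients of their amplitudes are at most $C(w+\|v\|)^l\delta^{4/5}$. The derivatives of their phases are at most

$$|q|2^j\,\|\nabla\psi(u+tv)-\nabla\psi(u)\|\,\|v\|\le Ck_j\|v\|^2/\rho\le C\delta^{4/5}\|v\|^2.$$

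Therefore

$$|I(1)-I(0)|\le C(w+\|v\|)^l(1+\|v\|)^2\delta^{4/5}.$$

If $\|v\|>\rho/2$, this bound follows from item 1, since $1\le C\|v\|\delta$. Take $v=Z$ and average. Then $\mathbb EI(1)$ and $\mathbb EI(0)$ are the low parts of $Nh(u)$ and $\mathcal Nh(u)$, which concludes. ∎

**Construction of $\widehat H$.** This is the classical interpolation on a Whitney-type mesh. Let $\ell:\{z>0\}\to(0,1]$ be $\frac1{10}$-Lipschitz with $\ell\le z/10$. By infimal convolution, $\ell$ can be chosen below any prescribed positive continuous function.

The maximal dyadic cubes whose side is at most the value of $\ell$ at their centre form a locally finite tiling of $\{z>0\}$. On each cube, the side is comparable to $\ell$, so cubes that touch have comparable sides.

Cut the faces into the squares along which two cubes meet, and cut the sides of these squares at all cube vertices. Cone each resulting segment to the centre of its square, then each triangle to the centre of its cube. This is a triangulation with finitely many shapes up to similarity.

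On each tetrahedron, the linear interpolant $\widehat H$ therefore satisfies

$$|\widehat H-H|+\|\nabla\widehat H-\nabla H\|\le C\ell\sup\|\nabla^2H\|,$$

where the supremum is over that tetrahedron and $C$ is absolute. Since $\nabla^2H$ is locally bounded on $\{z>0\}$, a small enough $\ell$ gives (5). ∎
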